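# Convergence of Learning Vector Quantization for Scalar Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Vector Quantization (LVQ) trains a nearest-template classifier by pulling the winning template, or Voronoi vector, toward observations of its own pattern and pushing it away from the others. The convergence theorem of Baras and LaVigna is conditional. It assumes that an associated differential equation has an asymptotically stable equilibrium, and that the iterates keep returning to a compact part of its unknown domain of attraction.

For scalar observations and two patterns, we replace these assumptions by conditions on the densities and the initial vectors. We prove that each allocation of vectors to the Bayes decision intervals has exactly one equilibrium, that it is asymptotically stable, and that it attracts the algorithm from an explicit set of initial conditions. This holds for any number of vectors under a log-concavity condition, and for all large allocations under a smoothness condition that covers Gaussian mixtures. With a reset rule, convergence has probability one. At simple crossings of the densities, the limiting error exceeds the Bayes error by $O(k_{\min}^{-3/2})$, where $k_{\min}$ is the least number of vectors in an interval. This exponent is sharp.

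## 1 Introduction

A classifier that is trained on line is useful only if its parameters settle down, and if the rule they settle on has a small error. For the LVQ algorithm (Kohonen [1986]) both questions are difficult. Its repulsive steps can drive the Voronoi vectors to infinity, and its mean motion is in general not a gradient flow.

The basic convergence result is Theorem 2 of (Baras & LaVigna [1990]). It says that if the associated ordinary differential equation (ODE) is locally Lipschitz and has an asymptotically stable equilibrium, and if the iterates visit a compact subset of its domain of attraction infinitely often, then they converge to it. It does not say whether such an equilibrium exists or which initial conditions lead to it. That report also argues heuristically that the equilibria are stable when the cells are small and the decisions agree with the majority vote.

The ODE analysis has since been extended to combined compression and classification (Baras & Dey [1999]) and to Bregman divergences (Mavridis & Baras [2020]). Conditional results based on stochastic Lyapunov functions appear in (Kosmatopoulos & Christodoulou [1996]). Learning curves are known for two or three vectors in a high-dimensional Gaussian model (Biehl, Ghosh & Hammer [2007]; Witoelar, Biehl & Hammer [2007]). Gradient variants such as that of (Sato & Yamada [1996]) use a different update rule.

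Much more is known without supervision. On the line, a log-concave density has a unique stationary quantizer (Trushkin [1982]; Kieffer [1983]), and the unsupervised Kohonen algorithms converge almost surely (Lamberton & Pagès [1996]; Benaïm, Fort & Pagès [1998]). For higher dimensions see (Fort et al. [2016]; Dasgupta, Mahajan & So [2022]). These convergence proofs use a potential or a cooperative ODE. Repulsion destroys both structures, and it can also make vectors collide.

We treat the supervised rule with the quadratic cost, scalar observations and two patterns. The contributions are the following.

- The equilibrium is shown to exist, to be unique and to be asymptotically stable. For smooth densities this proves the small-cell heuristic on the line.
- Convergence is proved from an explicit set of initial conditions, with a bound on the probability of failure. A version for a finite data set is included.
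- A reset rule is given under which convergence is almost sure, with no hypothesis on the trajectory.
- The sharp rate at which the limiting error approaches the Bayes error is found.

We know of no earlier result that gives uniqueness or an explicit domain of attraction for supervised LVQ with arbitrarily many vectors.

Several ideas are borrowed. Comparing translated cells of a log-concave density comes from the uniqueness theory cited above. Treating stochastic approximation one coordinate at a time in a maximum norm is in the spirit of (Tsitsiklis [1994]). The cube root of the density in Lemma 3 is the point density of (Panter & Dite [1951]); see (Caglioti, Golse & Iacobelli [2015]) for the related continuum dynamics. The steps particular to LVQ are a comparison inequality that survives repulsion and the treatment of thresholds and collisions.

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves convergence, Section 5 treats modifications, Section 6 computes the error, and Section 7 discusses initialization.

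## 2 The Pattern Densities

An observation $y\in\mathbb R$ comes from a pattern $d\in\{-1,+1\}$, with priors $\pi_\pm$ and densities $p_\pm$. Put
$$q=\pi_+p_+-\pi_-p_-,\qquad f=|q|,\qquad u=\log f .$$
The Bayes decision at $x$ is the sign of $q(x)$.

We assume that $q$ is continuous and that there are points $-\infty\le z_0<z_1<\dots<z_B\le\infty$, $B\ge2$, such that $q$ vanishes outside $(z_0,z_B)$ and is nonzero, with alternating signs, on the intervals $I_\beta=(z_{\beta-1},z_\beta)$. We call these the *Bayes intervals*, and $z_1,\dots,z_{B-1}$ the *thresholds*. One of the following is also assumed.

**(LC)** There are two Bayes intervals, both are half-lines, and $u$ is concave on each.

**(SM)** On each Bayes interval $u$ is twice continuously differentiable, and $u''<0$ near both ends.

Two distinct Gaussians with a common variance satisfy (LC) for all positive priors. Indeed, on each half-line $f$ is a Gaussian multiplied by $1-e^{-c|x-z_1|}$.

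Condition (SM) puts no restriction on the shape of $q$ away from the ends of the intervals. It holds for any two finite Gaussian mixtures, provided $q$ has a zero and changes sign at each zero. To see this, note that one Gaussian term dominates in each tail, so $u''$ has a negative limit there. Since $q$ is analytic, it then has finitely many zeros, and $u''\to-\infty$ at each of them.

Let $I=(z_-,z_+)$ be a Bayes interval. Under either condition $u$ is concave near the ends of $I$, and $f$ is integrable and vanishes at finite ends. Hence $f\to0$ at both ends, and for some $c>0$,
$$u'\ \text{is bounded above on }[x,z_+)\text{ for each }x\in I,\qquad u'\le-c\ \text{ near }z_+ . \tag{1}$$
Under (LC), $u'$ is understood almost everywhere. The reflection $x\mapsto-x$ preserves our hypotheses, so (1) and the later statements all have *mirror* versions.

## 3 Description of the Algorithm

Let $\Theta=(\theta_1\le\dots\le\theta_k)$ be the Voronoi vectors, with decisions $s_i\in\{-1,+1\}$. Set $\theta_0=-\infty$ and $\theta_{k+1}=+\infty$. The cell of $\theta_i$ is
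$$V_i=\big((\theta_{i-1}+\theta_i)/2,\ (\theta_i+\theta_{i+1})/2\big].$$
Given independent, identically distributed observations $(y_n,d_n)$, Kohonen's rule is
$$\Theta_{n+1}=\Theta_n+\alpha_nH(\Theta_n,y_n,d_n),\qquad H_i(\Theta,y,d)=s_i\,d\,(y-\theta_i)\,1_{\{y\in V_i\}} . \tag{2}$$
After each step we renumber the vectors in increasing order, each keeping its decision. The associated ODE is $\dot\Theta=h(\Theta)$, where
$$h_i(\Theta)=s_i\int_{V_i}(x-\theta_i)\,q(x)\,dx . \tag{3}$$

The gains $\alpha_n\in(0,1]$ are deterministic. We assume that for some $\nu\ge2$,
$$E|y_1|^\nu<\infty,\qquad \sum\alpha_n=\infty,\qquad \sum\alpha_n^{1+\nu/2}<\infty . \tag{4}$$

An *allocation* is a list of positive integers $k_1,\dots,k_B$ with sum $k$. Its least entry is $k_{\min}$. Let $D$ be the set of configurations having exactly $k_\beta$ vectors in $I_\beta$ and decisions $s_i=\operatorname{sign}q(\theta_i)$. Vectors may coincide. Those in the same Bayes interval form a *group*. The function $h$ is continuously differentiable on $D$, because $q$ is continuous. Throughout, $|\cdot|$ is the maximum norm.

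## 4 Convergence to the Stationary Point

### 4.1 An Infinite Number of Observations

**Theorem 1** *Assume either (LC), with any allocation, or (SM), with $k_{\min}\ge K_0$, where $K_0$ depends only on $q$. Then $h$ has exactly one zero $\Theta^*$ in $D$. Its coordinates are distinct, and it is an asymptotically stable equilibrium of the ODE. Moreover, $\Theta_n\to\Theta^*$ almost surely on the event that $\Theta_n$ eventually stays in a compact subset of $D$.*

**Theorem 2** *In the setting of Theorem 1, let $Q\subset D$ be nonempty and compact. Under (LC), $Q$ is arbitrary. Under (SM), fix $\delta>0$ smaller than the length of every Bayes interval, and suppose that each $\Theta\in Q$ has at least $K$ vectors in each of $(z-\delta,z)$ and $(z,z+\delta)$, for every threshold $z$. Here $K$ depends only on $q$ and $\delta$.*

*Then $\Theta_n\to\Theta^*$ almost surely on the event that $\Theta_n\in Q$ infinitely often. If $\Theta_1\in Q$, then*
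$$P\{\Theta_n\to\Theta^*\}\ \ge\ 1-C\sum_n\alpha_n^{1+\nu/2}, \tag{5}$$
*where $C$ depends neither on the gains nor on the choice of $\Theta_1\in Q$.*

We call such a set $Q$ *admissible*. Note that $K$ does not grow with $k$, and that the other vectors may lie anywhere in their own Bayes intervals.

The proofs examine the smallest box containing the limit points of the algorithm. We show that the mean motion cannot point strictly inward along a whole face of this box, except at a collision, and that only a single point has this property.

For $\theta$ in a Bayes interval $I$ on which $q$ has sign $s$, and for $w\le\theta\le v$, define
$$L(w,\theta)=\int_{(w+\theta)/2}^{\theta}(\theta-x)\,sq(x)\,dx,\qquad R(\theta,v)=\int_\theta^{(\theta+v)/2}(x-\theta)\,sq(x)\,dx .$$
On $D$ we have $h_i=R(\theta_i,\theta_{i+1})-L(\theta_{i-1},\theta_i)$. Let $L^\circ,R^\circ$ be the same integrals with $sq$ replaced by $f1_I$, and put
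$$h^\circ(w,\theta,v)=R^\circ(\theta,v)-L^\circ(w,\theta).$$
This function is nondecreasing in $w$ and in $v$. On $D$ we have $L\le L^\circ$ and $R\le R^\circ$.

Call $i$ *left-exposed* if a threshold separates $\theta_{i-1}$ from $\theta_i$, and define *right-exposed* similarly. If $i$ is not left-exposed, then $L=L^\circ$, and this is positive unless $\theta_{i-1}=\theta_i$. The same holds on the right. Under (SM) we take $k_{\min}\ge2$, so in both cases no index is exposed on both sides.

**Lemma 1** *Let $\theta<\theta'=\theta+\varepsilon$ lie in $I=(z_-,z_+)$, and put $\kappa=f(\theta')/f(\theta)$. Let $v\ge\theta$ and $v'\ge\theta'$ lie in $I$ or in the next Bayes interval, with $|v'-v|\le\varepsilon$. If $I=I_B$, allow also $v=v'=\infty$. Suppose that $u$ is concave on $I\cap[\theta,(\theta'+v')/2]$ and that $R(\theta',v')>0$. Then*
$$R(\theta',v')\le\kappa R(\theta,v).$$
*The inequality is strict if the concavity is strict. For finite $v$, equality forces $v'=v+\varepsilon$ and $(\theta'+v')/2\le z_+$.*

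The mirror statement is that $L(w,\theta)>0$ implies $L(w',\theta')\ge\kappa L(w,\theta)$.

**Proof:** Let $b=(\theta+v)/2$ and $r=\min(b,z_+)-\theta$, and use primes for the quantities belonging to $(\theta',v')$. Then $b\le b'\le b+\varepsilon$, so $r'\le r$. Concavity gives $f(\theta'+t)\le\kappa f(\theta+t)$ for $0<t<r'$. Hence
$$R^{\circ\prime}=\int_0^{r'}t f(\theta'+t)\,dt\le\kappa R^\circ, \tag{6}$$
with strict inequality if $r'<r$ or the concavity is strict. If $b\le z_+$ or $I=I_B$, then $R=R^\circ$ and all the claims follow.

Otherwise both cells cross the threshold $z_+$, and (6) is strict. Write $R=R^\circ-W$, where $W=\int_{z_+}^b(x-\theta)f\,dx$. Put $\kappa_1=(z_+-\theta')/(z_+-\theta)$. Then
$$\max(x-\theta',0)<\kappa_1(x-\theta)\ \text{ on }(\theta,z_+),\qquad x-\theta'\ge\kappa_1(x-\theta)\ \text{ for }x\ge z_+ .$$
Thus $R^{\circ\prime}<\kappa_1R^\circ$ and $W'\ge\kappa_1W$. With (6), this gives $R'<\min(\kappa,\kappa_1)R$. Since $R'>0$, we obtain $R>0$ and $R'<\kappa R$. ∎

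**Lemma 2** *For each $x_0\in I$ there is a constant $C$ with the following property. If $x_0\le t_0<t_1\le\dots\le t_m$ lie in $I$ and $h^\circ(t_{j-1},t_j,t_{j+1})\ge0$ for $0<j<m$, then*
$$m\le C/\min(t_1-t_0,1).$$
*If $z_-$ is finite and we require only $t_0\ge z_-$ and $t_1-t_0\ge\eta>0$, then $m$ is bounded in terms of $q$ and $\eta$.*

**Proof:** By (1), choose $\Lambda\ge0$ and $X\in[x_0,z_+)$ with $u'\le\Lambda$ on $[x_0,z_+)$ and $u'\le-c$ on $[X,z_+)$. Put $r_j=(t_{j+1}-t_j)/2$ and $\sigma_j=\min(r_j,1)$.

The inequality $R^\circ\ge L^\circ$ at $t_j$ gives $r_j^2e^{\Lambda r_j}\ge\sigma_{j-1}^2e^{-\Lambda\sigma_{j-1}}$, and therefore $\sigma_j\ge\sigma_{j-1}e^{-\Lambda\sigma_{j-1}}$. If $t_{j-1}\le X$, then $\sum_{i<j}\sigma_i\le(X-x_0)/2+1$, so $\sigma_j\ge c_1\sigma_0$ for a constant $c_1>0$. Thus only $O(1/\sigma_0)$ of the points are at most $X$. Moreover, if $t_{j_0}$ is the first point beyond $X$ and $j_0<m$, then $r_{j_0}\ge c_1\sigma_0$.

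For $j_0<j<m$ the bound $u'\le-c$ gives
$$\min(r_j^2/2,\ c^{-2})\ \ge\ R^\circ/f(t_j)\ \ge\ L^\circ/f(t_j)\ \ge\ r_{j-1}^2/2+c\,r_{j-1}^3/3 .$$
In particular $cr_{j-1}\le\sqrt2$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, it follows that $1/r_j\le1/r_{j-1}-c/6$. This can happen only $O(1/\sigma_0)$ times.

For the last assertion, raise $t_0$ to $t_1-\eta/2$. This preserves the inequalities and allows $x_0=z_-+\eta/2$. ∎

Under (SM), translations must be replaced by a flow adapted to $f$.

**Lemma 3** *Assume (SM). There are compact intervals $J_\beta\subset I_\beta$, with $u''<0$ on $I_\beta\setminus J_\beta$, a positive $C^2$ function $g$ on $\mathbb R$ equal to $1$ outside $\bigcup J_\beta$, and a number $\eta_0>0$, with the following property. Let $\tau_t$ be the flow of $\dot x=g(x)$. If $\theta\in I$, $w\le\theta\le v$ and $0<v-w\le2\eta_0$, then, as long as $\tau_t\theta\in I$, the function*
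$$t\mapsto h^\circ(\tau_tw,\tau_t\theta,\tau_tv)$$
*has a negative derivative at each of its zeros.*

**Proof:** In each Bayes interval $I$ choose $J=[x_1,x_2]$ so large that $u''<0$ off its interior, $u'(x_1)\ge c$, $u'(x_2)\le-c$, and
$$\mu=3\,\frac{f(x_2)^{1/3}-f(x_1)^{1/3}}{\int_Jf^{1/3}}\in(-c,c).$$
Put $\psi=u'$ on $I\setminus J$. Extend $\psi$ to a $C^1$ function on $I$ with $\psi'<0$, whose mean on $J$ with weight $f^{1/3}$ is $\mu$. This is possible because the extensions with $\psi'<0$ form a convex set, and their means come arbitrarily close to both $u'(x_1)$ and $u'(x_2)$.

Since $u'f^{1/3}=3(f^{1/3})'$, we have $\int_I\psi f^{1/3}=0$, and the function
$$g(x)=\tfrac13f(x)^{-1/3}\int_{z_-}^x\psi f^{1/3}$$
equals $1$ on $I\setminus J$. It is positive because $\psi$ changes sign only once. Also $3g'+gu'=\psi$, so
$$gu''+g'u'+3g''<0\quad\text{on }I. \tag{7}$$

The flow stretches distances by at most $\max g/\min g$. It therefore suffices to treat a zero at $t=0$, for all sufficiently small $v-w$. At such a zero $w<\theta<v$. Write the cell as $[a,b]=[\theta-l,\theta+r]$, so that $\int_a^b(x-\theta)f1_I\,dx=0$.

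If $[w,v]$ misses $J$, then $g=1$ on it. The function $f1_I$ is absolutely continuous, being continuous, $C^1$ in $I$ and monotone near the ends. The derivative in question is
$$\int_{(a,b)\cap I}(x-\theta)f'\,dx=\int_{(a,b)\cap I}(x-\theta)\big(u'(x)-u'(\theta)\big)f\,dx<0 .$$

If $[w,v]$ meets $J$, it lies in a fixed compact subset of $I$. By Taylor's formula for $g(v)$ and $g(w)$, the derivative is
$$g(\theta)\Big[rf(b)+lf(a)-\int_a^bf\Big]+g'(\theta)\big[r^2f(b)-l^2f(a)\big]+r^3f(b)g''(\zeta_1)+l^3f(a)g''(\zeta_2)$$
for some $\zeta_1,\zeta_2\in[w,v]$. Let $S=\int_a^b(x-\theta)^2f\,dx$. Integration by parts gives, uniformly as $v-w\to0$,
$$\begin{aligned}
rf(b)+lf(a)-\textstyle\int_a^bf&=\textstyle\int_a^b(x-\theta)\big(u'(x)-u'(\theta)\big)f\,dx=S\,(u''(\theta)+o(1)),\\
r^2f(b)-l^2f(a)&=\textstyle\int_a^b(x-\theta)^2u'f\,dx=S\,(u'(\theta)+o(1)),\\
r^3f(b)+l^3f(a)&=3S+\textstyle\int_a^b(x-\theta)^3u'f\,dx=S\,(3+o(1)).
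\end{aligned}$$
The derivative is thus $S\,[(gu''+g'u'+3g'')(\theta)+o(1)]$, which is negative by (7). ∎

A *box* is a set $\{\Theta\in D:\underline\theta_i\le\theta_i\le\overline\theta_i\text{ for all }i\}$ whose corners $\underline\Theta\le\overline\Theta$ belong to $D$. Call it *balanced* if both of the following hold for every $i$.

**(B+)** Either $\overline\theta_{i-1}=\overline\theta_i$, or some point of the box has $\theta_i=\overline\theta_i$ and $h_i\ge0$.

**(B−)** Either $\underline\theta_{i+1}=\underline\theta_i$, or some point of the box has $\theta_i=\underline\theta_i$ and $h_i\le0$.

The first alternative in each condition allows for collisions.

**Lemma 4** *Assume (LC), or assume (SM) with $k_{\min}$ larger than a constant depending only on $q$. Then every balanced box is a single point. This point has distinct coordinates and is a zero of $h$.*

**Proof:** If $i$ is exposed on neither side, monotonicity of $h^\circ$ gives
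$$h^\circ(\underline\theta_{i-1},\underline\theta_i,\underline\theta_{i+1})\le0\le h^\circ(\overline\theta_{i-1},\overline\theta_i,\overline\theta_{i+1}). \tag{8}$$
This also holds in the collision alternatives, where the relevant $R^\circ$ or $L^\circ$ is zero.

*Step 1: two estimates under (SM).* Fix $m\ge1$ and $\eta>0$, and let the threshold $z$ separate indices $j$ and $j+1$. We claim that for large $k_{\min}$ every balanced box satisfies
$$z-\eta<\underline\theta_{j+1-m},\qquad \overline\theta_{j+m}<z+\eta . \tag{9}$$

By reflection assume $\overline\theta_{j+1}-z\ge z-\underline\theta_j$. At the point supplied by (B+) for $j+1$, we have $\theta_j<z\le(\theta_j+\theta_{j+1})/2$. Hence $L\ge L^\circ(z,\overline\theta_{j+1})$, and so $h^\circ(z,\overline\theta_{j+1},\overline\theta_{j+2})\ge0$. By (8), Lemma 2 applies to $z$ followed by the upper coordinates of the group. Therefore $\overline\theta_{j+1}-z$, and with it $z-\underline\theta_j$, tends to zero uniformly as $k_{\min}\to\infty$. Lemma 2 also shows that each of the next $m$ gaps of the upper corner tends to zero. Its mirror does the same for the lower corner to the left of $z$. This proves (9).

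Next fix $\beta\ge2$, and $X$ and $\eta>0$ with $X,X+\eta\in I_\beta$. We claim that for large $k_{\min}$,
$$\underline\theta_i\in I_\beta,\ \ \underline\theta_i\le X\quad\Longrightarrow\quad\underline\theta_{i+1}<\underline\theta_i+\eta . \tag{10}$$
By (9), $i$ is not right-exposed. If the conclusion fails, then by (8) the mirror of Lemma 2 applies to $\underline\theta_i+\eta,\ \underline\theta_i,\ \underline\theta_{i-1},\dots$, continued to the start of the group. So $i$ is among the first $m$ indices of its group, with $m$ depending only on $q$, $X$ and $\eta$. Then (9) gives $\underline\theta_{i+1}<z_{\beta-1}+\eta$, a contradiction.

*Step 2: no two consecutive coordinates coincide in both corners.* Suppose $\overline\theta_i=\overline\theta_{i+1}$, and let $i'$ be the least index with $\overline\theta_{i'}=\overline\theta_i$. At the point supplied by (B+) for $i'$ we have $\theta_{i'-1}<\theta_{i'}=\theta_{i'+1}$. Thus $R=0$ and $L\le0$, so $i'$ is left-exposed.

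If also $\underline\theta_i=\underline\theta_{i+1}$, then in the same way the greatest $i''$ with $\underline\theta_{i''}=\underline\theta_i$ is right-exposed. The group then has a threshold at each end, which is impossible under (LC). Under (SM), the inequality $\underline\theta_{i''}\le\overline\theta_{i'}$ contradicts (9).

*Step 3: the widest coordinate.* Put $\Phi(x)=x$ under (LC), and $\Phi(x)=\int_0^xdt/g(t)$ under (SM). Let $i$ attain
$$\varepsilon=\max_j\big(\Phi(\overline\theta_j)-\Phi(\underline\theta_j)\big).$$
By maximality, either collision alternative at $i$ would force the same coincidence in the other corner. Step 2 excludes this. If $\varepsilon=0$, every index attains the maximum and the lemma follows.

Suppose $\varepsilon>0$. Let $(w,\theta,v)$ and $(w',\theta',v')$ be the coordinates $i-1,i,i+1$ of the points supplied by (B−) and (B+), respectively. Then $R\le L$, $R'\ge L'$, $\theta<v$ and $w'<\theta'$. Since $i$ is unexposed on at least one side, $R>0$ or $L'>0$. Whenever the remaining hypotheses of Lemma 1 and its mirror hold, either inequality makes all four moments positive, and
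$$\kappa L\le L'\le R'\le\kappa R\le\kappa L . \tag{11}$$
Equality then holds throughout.

Under (LC) those hypotheses hold at every maximizing index. The equality case of Lemma 1 shows that its neighbors are also maximizing, with their upper values in the primed triple and their lower values in the other. So all indices are maximizing. At the two indices $j,j+1$ adjacent to $z_1$, the equality case gives
$$(\overline\theta_j+\overline\theta_{j+1})/2\le z_1\le(\underline\theta_j+\underline\theta_{j+1})/2,$$
which contradicts $\varepsilon>0$.

Under (SM), assume by reflection that $i$ belongs to a group $\beta\ge2$. Suppose first that $i$ is left-exposed or that $\underline\theta_{i-1}>\max J_\beta$. By (9), the interval $[\underline\theta_{i-1},\overline\theta_{i+1}]$ meets none of $J_1,\dots,J_B$. On it $\Phi$ is a translation, and $u$ is strictly concave on its part in $I_\beta$. Lemma 1 then applies with strict inequality, contradicting (11).

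In the remaining case $\underline\theta_{i-1}\in I_\beta$ and $\underline\theta_{i-1}\le\max J_\beta$. We may take $\eta_0$ so small that $\max J_\beta+2\eta_0\in I_\beta$. Two applications of (10) give $\underline\theta_{i+1}<\underline\theta_{i-1}+2\eta_0$, so $i$ is unexposed. Since $\Phi(\tau_tx)=\Phi(x)+t$, we have $\overline\theta_i=\tau_\varepsilon\underline\theta_i$ and $\overline\theta_{i\pm1}\le\tau_\varepsilon\underline\theta_{i\pm1}$. Now (8) and Lemma 3 yield
$$0\le h^\circ(\overline\theta_{i-1},\overline\theta_i,\overline\theta_{i+1})\le h^\circ(\tau_\varepsilon\underline\theta_{i-1},\tau_\varepsilon\underline\theta_i,\tau_\varepsilon\underline\theta_{i+1})<0,$$
a contradiction. ∎

Call a box a *trap* if both corners have distinct coordinates and, at points of the box, $h_i<0$ whenever $\theta_i=\overline\theta_i$ and $h_i>0$ whenever $\theta_i=\underline\theta_i$.

**Lemma 5** *For a suitable $K=K(q,\delta)$, every set $Q$ described in Theorem 2 lies in a trap, with $\underline\theta_i<\theta_i<\overline\theta_i$ for all $\Theta\in Q$ and all $i$.*

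**Proof:** Let $w\in[z_-,z_+)$, or let $w=-\infty$ if $I=I_1$. Then
$$h^\circ(w,\theta,\infty)<0\quad\text{for all }\theta\in I\text{ sufficiently close to }z_+ . \tag{12}$$
Indeed, for finite $z_+$, $R^\circ$ tends to zero and $L^\circ$ has a positive limit. For $z_+=\infty$ and large $\theta$, (1) gives $R^\circ\le f(\theta)/c^2$ and $L^\circ\ge f(\theta)(\theta-w)^2/8$.

For each group we construct upper coordinates $t_1<\dots<t_{k_\beta}$ in $I_\beta$, strictly above the corresponding coordinates in $Q$, such that
$$h^\circ(t_{j-1},t_j,t_{j+1})<0,\qquad 1\le j\le k_\beta,\qquad t_{k_\beta+1}=\infty . \tag{13}$$
For $\beta=1$, put $t_0=-\infty$ and choose the $t_j$ successively by (12). For $\beta\ge2$, put $t_0=z_{\beta-1}$ and $t_1=t_0+\delta$.

Under (LC) we are free to choose $\delta$. Take it so large that all coordinates in $Q$ lie in $(z_1-\delta,z_1+\delta)$, and that $h^\circ(t_0,t_1,\infty)<0$ and its mirror hold. Then continue by (12).

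Under (SM), solve $h^\circ(t_{j-1},t_j,t_{j+1})=0$ for $t_{j+1}\in I_\beta$ as long as possible. By Lemma 2 this stops at some $t_m$, with $m$ depending only on $q$ and $\delta$. Then $h^\circ(t_{m-1},t_m,t)<0$ for all $t\ge t_m$ in $I_\beta$. Choose $t_{m+1}>t_m$ with $h^\circ(t_m,t_{m+1},\infty)<0$.

Now replace the right side $0$ of the equations by a small negative number. Since $R^\circ(\theta,v)$ is continuous and strictly increasing in $v\in I_\beta$, the points $t_2,\dots,t_m$ move only slightly, and the two strict inequalities persist. Take $K\ge m+1$ for every group and its mirror. The first $m+1$ vectors of the group are then below $t_1$ throughout $Q$. Choose the remaining $t_j$ by (12).

Construct the lower corner by the mirror procedure. Consider a point of the box at which the $j$th vector of a group equals $t_j$. There $R\le R^\circ(t_j,t_{j+1})$. If this vector is not left-exposed, then $L\ge L^\circ(t_{j-1},t_j)$. If it is left-exposed, it equals $z+\delta$ and its left neighbor lies in $[z-\delta,z)$. Their midpoint is at least $z$, so again $L\ge L^\circ(t_0,t_1)$. By (13), its mean motion is negative. The lower faces are symmetric. ∎

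We now turn to the iterates. For a compact set $T\subset D$, put
$$\xi_n=\big(H(\Theta_n,y_n,d_n)-h(\Theta_n)\big)1_{\{\Theta_n\in T\}},$$
and measure the disturbance after time $n_0$ by
$$e(n_0)=\sup_{m>n\ge n_0}\frac{\big|\sum_{j=n}^{m-1}\alpha_j\xi_j\big|}{1+\sum_{j=n}^{m-1}\alpha_j}+\sup_{n\ge n_0}\alpha_n|H(\Theta_n,y_n,d_n)|\,1_{\{\Theta_n\in T\}} .$$
This is nonincreasing in $n_0$. Denote its limit by $e(\infty)$. The next lemma is deterministic.

**Lemma 6** *(a) If $T$ is the trap of Lemma 5, there is $e_0>0$ such that $\Theta_{n_0}\in Q$ and $e(n_0)\le e_0$ imply $\Theta_n\in T$ for all $n\ge n_0$.*

*(b) Let $T\subset D$ be compact. Consider a sequence of paths of (2), each eventually in $T$, along which $e(\infty)\to0$. Then every limit of their boxes $[\liminf\Theta_n,\limsup\Theta_n]$ is balanced.*

**Proof:** Fix an index $i$, a level $A$ and $\eta>0$. Consider a stretch of times $n,\dots,m-1$ during which the path is in $T$ and
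$$\theta_i\ge A,\qquad h_i\le-\eta,\qquad\theta_i-\theta_{i-1}\ge\eta, \tag{14}$$
and suppose that the disturbance is at most $e<\eta/2$. At each step only one vector moves, and by at most $e$. So no vector of lower index passes the $i$th, and renumbering can only decrease $\theta_i$. Summing (2) gives
$$\theta_i(m)\le\theta_i(n)+e-\frac\eta2\sum_{j=n}^{m-1}\alpha_j . \tag{15}$$
Such a stretch is therefore finite. If it was entered from below $A$ by a step of size at most $e$, then $\theta_i<A+2e<A+\eta$ up to and including time $m$.

For (a), take $A=\overline\theta_i-\eta$. By compactness, if $\eta$ is small then $\theta_i<A$ on $Q$, and on $T$ the first inequality in (14) implies the other two. Arrange this for all $i$ and also for the lower faces. Take $e_0$ smaller than $\eta/2$, and smaller than the distance from the coordinates in $T$ to the ends of the Bayes intervals. No step from $T$ then takes a vector out of its Bayes interval. The bound following (15) shows, by induction on time, that no face is crossed.

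For (b), suppose a limiting box violates (B+) at $i$, and take $A=\overline\theta_i-2\eta$. By compactness, if $\eta$ is small, the first inequality in (14) implies the other two at all points of $T$ within $\eta$ of the box. Far along the subsequence defining the limit, each path eventually stays within $\eta$ of the box and has disturbance below $\eta/2$. By (15), each such path has $\limsup\theta_i(n)\le\overline\theta_i-\eta$. This contradicts the convergence of the boxes. Condition (B−) is symmetric. ∎

**Proof of Theorems 1 and 2:** We first recall a standard noise estimate; compare (Benaïm [1999], Proposition 4.2). The $\xi_n$ are martingale differences with bounded $\nu$th moments. Divide the times from $n_0$ on into consecutive windows, each of total gain between $1$ and $2$. By the Burkholder and Hölder inequalities, the largest partial sum of $\alpha_j\xi_j$ in a window has $\nu$th moment at most $C\sum\alpha_j^{1+\nu/2}$, summed over that window. A range of times of total gain $t$ meets at most $t+2$ windows. Since also $\alpha_n^\nu\le\alpha_n^{1+\nu/2}$, we obtain
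$$E\,e(n_0)^\nu\le C\sum_{n\ge n_0}\alpha_n^{1+\nu/2}. \tag{16}$$
In particular $e(\infty)=0$ almost surely, simultaneously for a sequence of compact sets exhausting $D$.

Suppose a path with this property eventually stays in a compact subset of $D$. Lemma 6(b), applied to the constant sequence of paths, shows that its box is balanced. By Lemma 4, the path converges to a zero of $h$ with distinct coordinates. Any two zeros of $h$ in $D$ span a balanced box, so there is at most one zero.

For admissible $Q$, Lemmas 5 and 6(a) show that almost every path visiting $Q$ infinitely often eventually stays in a trap. A path starting in $Q$ stays in the trap unless $e(1)>e_0$. Thus (16) and Markov's inequality give (5).

To obtain existence under (SM), fix one value of $\delta$ and take $K_0\ge2K(q,\delta)$, as well as large enough for Lemma 4. Under either hypothesis, $D$ then contains an admissible point. For small gains the right side of (5) is positive, so the zero $\Theta^*$ exists.

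Stability follows from a classical argument with backward orbits (Bhatia & Szegő [1970]). Suppose a solution of the ODE stays in a small closed ball about $\Theta^*$ for all $t\le0$. The closure of this half-orbit is compact and backward invariant. On it, $h_i\ge0$ where $\theta_i$ is largest and $h_i\le0$ where $\theta_i$ is smallest. It therefore spans a balanced box, and so equals $\{\Theta^*\}$.

If $\Theta^*$ were unstable, solutions starting arbitrarily close to it would reach the boundary of some such ball, at times tending to infinity. A limit of the first hitting points would have its backward orbit in the ball, which we have just excluded. Hence $\Theta^*$ is stable. The limit set of a nearby solution is invariant and lies in the ball, so it too equals $\{\Theta^*\}$. ∎

### 4.2 A Finite Number of Observations

Suppose now that each update uses one of the first $N$ observations, drawn uniformly and independently. The mean motion
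$$h(\Theta;N)=\frac1N\sum_{j\le N}H(\Theta,y_j,d_j)$$
is discontinuous. We assume nothing about its equilibria.

**Theorem 3** *Let $Q$ be admissible. For almost every data sequence there are a constant $C$ and numbers $\gamma_N\to0$ such that, for all large $N$ and conditionally on the data,*
$$\limsup_{n\to\infty}|\Theta_n-\Theta^*|\le\gamma_N \tag{17}$$
*almost surely on the event that $\Theta_n\in Q$ infinitely often. If $\Theta_1\in Q$, then (17) has conditional probability at least $1-C\sum\alpha_n^{1+\nu/2}$.*

**Proof:** Let $T$ be the trap of Lemma 5. The cells are intervals, so the Glivenko–Cantelli theorem, with the integrable weights $d$ and $dy$, gives $\Delta_N=\sup_T|h(\cdot;N)-h|\to0$ almost surely.

Define $\tilde e$ like $e$, with $h(\cdot;N)$ in place of $h$. Then $e\le\tilde e+\Delta_N$. Conditionally on the data, $\tilde e$ satisfies (16). The constant is bounded in $N$, because the empirical $\nu$th moments converge. Once $\Delta_N\le e_0/2$, Lemma 6(a) confines the path to $T$ as before, and $e(\infty)\le\Delta_N$.

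Let $\gamma(t)$ be the supremum of $\limsup|\Theta_n-\Theta^*|$ over all paths that eventually stay in $T$ and have $e(\infty)\le t$. Lemmas 6(b) and 4 show that $\gamma(t)\to0$ as $t\to0$. Take $\gamma_N=\gamma(\Delta_N)$. ∎

### 4.3 Remarks on Convergence

If neighboring vectors have opposite decisions and midpoint $b$, then (3) gives
$$\frac{\partial h_j}{\partial\theta_{j+1}}=\frac{s_j\,q(b)\,(\theta_{j+1}-\theta_j)}{4}=-\frac{\partial h_{j+1}}{\partial\theta_j}.$$
So the ODE is neither a gradient system nor cooperative, even on $D$. This is why the unsupervised theory does not apply.

Uniqueness is special to the line. Consider two Gaussians in the plane with identity covariance and distinct means on the first axis. The product of a scalar equilibrium with a stationary quantizer of the second coordinate is an equilibrium. The allocation $(2,2)$ on the first axis, and the allocation $(1,1)$ repeated at heights $\pm\sqrt{2/\pi}$, give different equilibria with two vectors in each Bayes region.

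## 5 Modified LVQ Algorithms

### 5.1 A Reset Rule

The failure probability in (5) comes from the early, large steps. It can be removed by resets, in the manner of the expanding truncations of (Chen & Zhu [1986]). Let
$$\hat q_n(x)=\frac1{2n^{3/4}}\sum_{j\le n}d_j\,1_{\{|y_j-x|\le n^{-1/4}\}}$$
be a local vote at $x$. Fix home positions $\theta_1^0\le\dots\le\theta_k^0$, and start a counter at $\ell=1$. After update $n$, test whether
$$s_i\,\hat q_n(x)\ge1/\ell\quad\text{for all }i\text{ and all }x\text{ between }\theta_i^0\text{ and }\theta_i, \tag{18}$$
endpoints included. If the test fails, return every vector to its home, set $s_i=\operatorname{sign}\hat q_n(\theta_i^0)$, and increase $\ell$ by one. Here $\operatorname{sign}0=1$. The gains are not restarted.

**Theorem 4** *Suppose the home positions, given their Bayes decisions, form an admissible point. Then for any initial vectors and decisions, and any gains satisfying (4), there are almost surely finitely many resets and $\Theta_n\to\Theta^*$.*

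Under (LC), the hypothesis says only that there is a home position on each side of the threshold and none on it.

**Proof:** The empirical distribution functions of the two patterns, weighted by their frequencies, have uniform error $O(\sqrt{\log n/n})$ almost surely. Since $q$ is uniformly continuous, $\sup|\hat q_n-q|\to0$ almost surely. Estimate (16) remains valid, because $\Theta_n$ depends only on earlier observations.

Let $T$ be a trap for the home configuration. On each of its coordinate ranges, $s_iq$ has a positive lower bound. If there were infinitely many resets, then $\ell\to\infty$. At a sufficiently late reset the decisions would be correct, the disturbance would be below $e_0$, and every point of $T$ would pass all later tests. The induction in Lemma 6(a) would then exclude another reset. So the resets are finite in number.

With $\ell$ at its final value, (18) eventually gives $s_iq\ge1/(2\ell)$ between $\theta_i^0$ and $\theta_i$. Each vector thus has the correct decision and lies in the Bayes interval of its home, within the compact set $\{f\ge1/(2\ell)\}$. Lemmas 6(b) and 4 give $\Theta_n\to\Theta^*$. ∎

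### 5.2 The Majority Vote

In (Baras & LaVigna [1990]) each decision is replaced by the majority vote in its cell. With infinitely many observations, this replaces $s_i$ in (3) by $\operatorname{sign}\int_{V_i}q$. Call the resulting function $\bar h$. That report leaves open whether the vote supplies additional stable equilibria.

**Corollary** *Every $\Theta^*$ of Theorem 1 is an asymptotically stable equilibrium of $\bar h$. Under (LC), $\bar h$ has exactly $k-1$ equilibria with distinct ordered coordinates at which both decisions occur, and all are asymptotically stable. Only one of these is available when the decisions are fixed.*

**Proof:** At an equilibrium, for any $z$,
$$(\theta_i-z)\int_{V_i}q\,dx=\int_{V_i}(x-z)\,q\,dx. \tag{19}$$
A cell of $\Theta^*$ contains at most one threshold in its interior. If it contains none, its vote is strictly $s_i$. If it contains $z$, the last integrand in (19) has constant sign, and again $s_i\int_{V_i}q>0$. Hence $\bar h=h$ near $\Theta^*$.

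Under (LC), equation (19) with $z=z_1$ shows that at every equilibrium with distinct coordinates, $\theta_i\ne z_1$ and the vote is $\operatorname{sign}q(\theta_i)$. If both decisions occur, the equilibrium lies in $D$ for one of the allocations $(j,k-j)$, $1\le j<k$. Theorem 1 gives exactly one for each $j$, and fixing the decisions fixes $j$. ∎

## 6 Decision Error

Let $\mathcal E(\Theta)$ be the error probability of the classifier minus the Bayes error.

**Theorem 5** *Under (SM), $\mathcal E(\Theta^*)\to0$ as $k_{\min}\to\infty$. Suppose also that $q$ is $C^2$ near each threshold and has nonzero derivative there. Then there are positive constants $c,C,C_0$, depending only on $q$, such that for large $k_{\min}$,*
$$\mathcal E(\Theta^*)\le C\,k_{\min}^{-3/2}.$$
*If the larger of $k_\beta,k_{\beta+1}$ is at least $C_0$ times the smaller, then*
$$\mathcal E(\Theta^*)\ge c\,\min(k_\beta,k_{\beta+1})^{-3/2}.$$

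**Proof:** The classifier differs from the Bayes rule only between each threshold and the midpoint of the two vectors adjacent to it. The excess error is the integral of $f$ over these intervals. Since $\{\Theta^*\}$ is a balanced box, (9) proves the first assertion.

Now place a threshold at $0$. Let $0<t_1<t_2<\cdots$ be the group to its right, of size $M$. Put $r_j=(t_{j+1}-t_j)/2$ and $b_j=t_j+r_j$. We write $\asymp$ for equality up to positive factors bounded above and below in terms of $q$. Fix $X>0$ so small that on $(0,2X]$ the function $f$ is increasing, $f(x)\asymp x$ and $u'(x)=1/x+O(1)$.

Take $j\ge2$ with $t_{j+1}\le2X$. The equation $R=L$ at $t_j$ gives $r_j\le r_{j-1}$. Hence $b_{j-1}\ge(j-1)r_{j-1}$ and
$$(b_j-b_{j-1})/b_{j-1}\le2/(j-1).$$
For bounded $\lambda r$ we have
$$\log\int_0^rte^{\lambda t}dt=\log(r^2/2)+\tfrac23\lambda r+O(\lambda^2r^2).$$
Compare $f$ in the equation $R=L$ with exponentials whose rates are the largest and the smallest values of $u'$ on the cell. This gives
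$$\log\frac{r_j}{r_{j-1}}=-\frac13\log\frac{b_j}{b_{j-1}}+O(b_j-b_{j-1})+O(j^{-2}).$$
The errors have a bounded sum. With $\omega=r_1b_1^{1/3}$, we conclude that
$$r_jb_j^{1/3}\asymp\omega,\qquad b_j^{4/3}-b_{j-1}^{4/3}\asymp\omega .$$

By (9) and (10), $b_1$ and all gaps starting in $(0,2X]$ tend to zero. The number of vectors in $(0,2X]$ is therefore of order $1/\omega$. Some gap of order $\omega$ lies in $[X,2X]$, so by Lemma 2 there are $O(1/\omega)$ further vectors. Thus
$$M\asymp1/\omega . \tag{20}$$
The same holds for the reflected left group, whose quantities we mark with primes.

By symmetry assume $t_1\ge t_1'$. The decision changes at $b=(t_1-t_1')/2\in[0,t_1/2]$, and this threshold contributes an amount of order $b^2$ to $\mathcal E$.

At $t_1$ we have $R\asymp r_1^2(t_1+r_1)$ and $L\asymp t_1^3$. Hence $r_1\asymp t_1$ and $\omega\asymp t_1^{4/3}$. On the other side, $r_1'^{\,2}b_1'\asymp L'=O(t_1^3)$, so $r_1'$ and $b_1'$ are $O(t_1)$ and $\omega'=O(\omega)$. By (20),
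$$t_1\asymp\min(M,M')^{-3/4}.$$
Since $b\le t_1$, the upper bound follows.

Finally suppose $b\le\gamma t_1$, where $\gamma\le1/4$. Then $t_1'\ge t_1/2$, the positive part of $L'$ is of order $t_1^3$, and its negative part is $O(\gamma^2t_1^3)$. Fix $\gamma$ so small that $L'\asymp t_1^3$. Then $r_1'\asymp b_1'\asymp t_1$, so $M\asymp M'$ by (20). For a sufficiently large ratio of group sizes we must therefore have $b>\gamma t_1$. This proves the lower bound. ∎

The error is continuous on $D$. Theorems 3 and 5 thus give Bayes consistency of the fully trained classifier, on the event in Theorem 3, when first $n$, then $N$, and then $k_{\min}$ tend to infinity.

## 7 Initialization

An admissible initial condition can be found without locating the thresholds. Under (SM), take a grid in $(z_0,z_B)$ of mesh at most $\delta/(\max(K,K_0)+1)$ that spans the $\delta$-neighborhoods of the thresholds. A random shift makes it avoid the thresholds almost surely. Give each grid point the sign of $\hat q_N$, computed from a preliminary sample. Almost surely these are the Bayes decisions for all large $N$, and the configuration is then admissible. The same grid can serve as the home positions in Theorem 4.

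## 8 Discussion

For scalar observations, the existence and stability of the equilibrium, which the theorem of Baras and LaVigna assumes, have been derived from the pattern densities. Its recurrence assumption has been replaced by an explicit condition on the initial vectors, at the cost of a failure probability that vanishes with the gains. Resets remove that cost. The limit depends only on the allocation, and under the hypotheses of Theorem 5 its excess error has the sharp worst-case order $k_{\min}^{-3/2}$.

The earlier theorem remains broader in allowing vector observations and general costs, which are not treated here. The constants $K_0$ and $K$ have not been evaluated numerically. For the majority vote we have proved stability of the equilibria, but not convergence from arbitrary initial conditions when the vote is retaken at every step.
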